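# How Many Similar Competitors Fit in a Hierarchy? Sharp Thresholds for Cyclicity under Trait Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cebra and Strang showed that, when traits concentrate at a point where performance has nonzero gradient, the expected cyclic share of competition vanishes. They later showed that any fixed network then becomes transitive in probability. How fast, and for how many competitors? We answer both questions for smooth performance functions with nonzero gradient, assuming that the rescaled trait densities converge regularly and have rapidly decaying tails. Gaussian and log-concave families qualify. The answers depend on an order $m\ge2$, which we assume finite. For analytic games it is finite unless the game is exactly transitive near the concentration point. Let $\kappa$ be the trait spread and $\delta=\kappa^{m-1}$. A fixed network of girth $\ell$ is intransitive with probability asymptotic to an explicit multiple of $\delta^{\ell-1}$. In a round robin of $n$ competitors, cycles first appear at $n\asymp\delta^{-2/3}$ and obey a Poisson law. A strong component of linear size appears only when $n\delta/\log n$ crosses a sharp threshold, which is determined by an optimal transport problem. For Gaussian traits and $m=2$, both thresholds and the size of that component have closed forms. We also relax the tail assumption of the original concentration theorem.

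## 1 Introduction

### 1.1 Motivation

A few similar competitors can usually be ranked. A large population contains many near ties, and a small cyclic effect can decide a near tie. How large can a population grow before its hierarchy fails?

Cebra and Strang [3] proposed similarity as a general source of hierarchy. Their main result, Theorem 2 of [3], concerns traits with spread $\kappa$. If the performance gradient is nonzero, then the expected squared sizes of the transitive and cyclic Hodge components are of order $\kappa^2$ and at most $\kappa^4$. Those estimates do not say whether the competitors can be ranked. The sequel [4, Theorem 3] proves, under a nondegeneracy condition on the trait distribution, that a fixed network is transitive with probability tending to one. That theorem states no rate and does not let the population grow.

Work on large random tournaments treats other regimes. Łuczak, Ruciński and Gruszka [8] reverse the edges of a transitive tournament independently. Here upsets are dependent and occur only between nearly equal rivals. Chatterjee and Bhattacharya [5] find the fluctuations of the number of cyclic triangles for a fixed tournament kernel. Here the kernel degenerates as the population grows. Economists have long related local preference cycles to failures of integrability [1, 6, 10], and the same obstruction appears in our constants.

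We replace the order estimate of [3] and the limit in [4] by exact asymptotics, and locate the population sizes at which hierarchy fails. It fails in stages: ***similarity sustains a coarse hierarchy long after the first cycle appears.***

### 1.2 Definitions

We use the trait-performance model of [11]. Competitors $1,\dots,n$ are the vertices of a simple graph with $E$ edges and cycle space of dimension $L$. Their traits $X_i\in\Omega\subseteq\mathbb R^T$ are i.i.d. A measurable performance function $f(x,y)=-f(y,x)$ defines the flow $F_{ij}=f(X_i,X_j)$. The Helmholtz–Hodge decomposition [7, 11] writes $F=F_t+F_c$, where $F_t$ is the orthogonal projection of $F$ onto rating differences.

We say that $i$ *beats* $j$ if $F_{ij}>0$. The network is *transitive* if this relation has no directed cycle. A *round robin* is a complete network, and its strongly connected components are its *tiers*. Without ties, the tiers are linearly ordered, and each member of a higher tier beats each member of a lower one. Such a round robin is transitive exactly when it has no cyclic triangle.

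Traits concentrate at the origin as $\kappa\to0$. Write
$$g=\nabla_xf(0,0),\qquad H=H_{xx}(0,0),\qquad B=H_{xy}(0,0)$$
for the gradient and Hessian blocks of $f$. The matrix $B$ is skew symmetric. The letter $C$ denotes constants independent of $\kappa$ and $n$, and "w.h.p." means with probability tending to one.

### 1.3 Concentration Assumptions

Our results on cycles and tiers use two assumptions.

**(S)** Near $(0,0)$, $f$ is the restriction of a $C^\infty$ alternating function, and $g\ne0$.

**(C)** The vector $X/\kappa$ has a density $p_\kappa$ with $p_\kappa(\xi)\le C_j(1+|\xi|)^{-j}$ for every $j$. There are an open convex set $K$ and a probability density $p$, continuous and positive on $K$ and zero elsewhere, such that $p_\kappa\to p$ locally uniformly off $\partial K$.

Assumption (C) holds if $X=\kappa\xi$ and $\xi$ has a log-concave density. It allows populations pressed against a boundary of the trait space.

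Some condition of this kind is needed. If $f(x,y)=x_1-y_1+x_2y_3-x_3y_2$, then $(0,\kappa,0)$, $(0,0,\kappa)$ and $(0,-\kappa,-\kappa)$ form a cycle for every $\kappa$. Atoms of fixed mass at these points prevent convergence to transitivity.

### 1.4 Overview

Why should there be several thresholds? We first find a rating that decides every match unless the rescaled ratings differ by about $\delta$ or less. A cyclic triangle needs three ratings that close, so about $n^3\delta^2$ such triangles occur.

A boundary between tiers, in contrast, needs an empty band in trait space. The least probable band that separates winners from losers solves the dual of a transport problem. Boundaries disappear when even that band is unlikely to be empty anywhere.

Section 2 makes these statements precise. Theorem 1 sharpens the original concentration theorem, and Theorems 2–4 are the main results. Section 3 evaluates the constants. The proofs are in Section 5.

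## 2 Results

### 2.1 Concentration in Expectation

The quadratic model of [3] is
$$Q(x,y)=\rho(x)-\rho(y)+x^\intercal By,\qquad \rho(x)=g^\intercal x+\tfrac12x^\intercal Hx .$$
Our first result needs neither (S) nor (C).

**Theorem 1 (Hodge Components).** *Suppose that $f$ is bounded and that $|f-Q|\le C(|x|^3+|y|^3)$ near $(0,0)$. For any trait distribution, put*
$$Y=X\mathbf 1_{|X|\le1},\qquad \Sigma=\operatorname{Cov}Y,\qquad \zeta^2=\mathbb E\min(|X|^6,1).$$
*The root mean square norms of $F$, $F_t$ and $F_c$ differ from those for the flow $Q(Y_i,Y_j)$ by at most $C\sqrt E\,\zeta$, where $C$ depends only on $f$. In particular, if $\mathbb E|Y|^2=O(\kappa^2)$ and $\zeta=o(\kappa^2)$, then on a fixed network*
$$\mathbb E\|F_t\|^2=2E\,g^\intercal\Sigma g+o(\kappa^2),\qquad \mathbb E\|F_c\|^2=L\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\rm Fro}^2+o(\kappa^4).\tag{1}$$

Theorem 2 of [3] has $\mathbb E|X|^2=O(\kappa^2)$ and requires $\Pr(|X|>R)=o(\kappa^4)$ for some $R=o(\kappa^{4/5})$. Since $\zeta^2\le R^4\,\mathbb E|X|^2+\Pr(|X|>R)$, any $R=o(\kappa^{1/2})$ suffices. An example following the proof shows that the exponent $1/2$ is optimal under the smoothness assumed in Theorem 1.

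### 2.2 Local Expansion of Performance

To study cycles, we discard the size of an advantage and keep its sign. Under (S), choose linear coordinates $x=(x_1,w)\in\mathbb R\times\mathbb R^{T-1}$ with $g^\intercal x=x_1$. Let $A$ be the $w$-block of $B$. We rate a competitor by the point on the first axis with which it ties. This device is borrowed from Wold's construction of a utility function [13].

**Lemma 1 (Normal Form).** *Under (S), there are smooth functions $r(x)=x_1+O(|x|^2)$ and $k(t,w,w')$ such that, near the origin,*
$$\operatorname{sign}f(x,x')=\operatorname{sign}\Big[r(x)-r(x')+k\big(\tfrac{r(x)+r(x')}2,w,w'\big)\Big].\tag{2}$$
*The function $k$ is alternating in $(w,w')$, vanishes when $w'=0$, and has quadratic part $w^\intercal Aw'$. It is analytic if $f$ is.*

Define the **cyclic order** $m$ to be the order of vanishing of $k$ at the origin. If $m<\infty$, let $q$ be the homogeneous Taylor polynomial of $k$ of degree $m$, and set
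$$\delta=\kappa^{m-1}.$$

Thus $m\ge2$, with equality exactly when $A\neq0$. This is the generic case for $T\ge3$. The equation $A=0$ is the classical integrability condition [10], evaluated at the origin. If $T=2$ then $m\ge3$, and if $T=1$ then $k=0$. If $f$ is analytic and $m=\infty$, then $k=0$, so $r$ correctly ranks all competitors near the origin.

**From here through Theorem 4, assume (S), (C) and $m<\infty$.**

**Lemma 2 (Rescaling).** *There is a radius $R\to\infty$, with $R=\kappa^{-o(1)}$, such that $\Pr(|X|>\kappa R)=O(\kappa^j)$ for every $j$. Condition on $|X|\le\kappa R$, and put $(S,U)=(r(X),w(X))/\kappa$. Then $(S,U)=X/\kappa+o(1)$ uniformly, and the density of $(S,U)$ satisfies (C) with the same $p$. Ties have probability zero. Within the support, $(s,u)$ beats $(s',u')$ exactly when*
$$s-s'+\delta\,k_\kappa\big(\tfrac{s+s'}2,u,u'\big)>0,\qquad k_\kappa=\kappa^{-m}k(\kappa\,\cdot).\tag{3}$$
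*The functions $k_\kappa$ converge to $q$ locally uniformly, and the value of $k_\kappa$ in (3) satisfies the following.*

*(a) $|k_\kappa|\le\Lambda(s,u)+\Lambda(s',u')$, where $\Lambda(s,u)=C(1+|s|+|u|)^m$. Hence the higher rating wins whenever $|s-s'|>h$, where $h=C\delta R^m=\delta\kappa^{-o(1)}$.*

*(b) If $s$ and $s'$ are within $\delta\kappa^{-1/2}$ of $\sigma$, then $|k_\kappa-q(\sigma,u,u')|\le\varepsilon_\kappa$, where $\varepsilon_\kappa\to0$.*

When $n$ is at most a power of $1/\kappa$, the conditioning changes probabilities by less than any power of $\kappa$. We therefore work in the conditioned model, and write $p_\kappa$ for the density of $(S,U)$. The theorems apply to the original model.

### 2.3 Concentration and Cycles

For $\ell\ge3$, with indices taken modulo $\ell$, define
$$\Gamma_\ell=\sum_{i=1}^\ell q(s,u_i,u_{i+1}),\qquad \mathcal C_\ell=\frac1{(\ell-1)!}\int|\Gamma_\ell|^{\ell-1}\prod_{i=1}^\ell p(s,u_i)\,du_1\cdots du_\ell\,ds .$$
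Here $\Gamma_\ell$ is the circulation around $\ell$ equally rated competitors.

**Lemma 3 (One Cycle).** *A given cycle of length $\ell$ is directed, in one of its two orientations, with probability $(\mathcal C_\ell+o(1))\delta^{\ell-1}$. Moreover $0<\mathcal C_\ell<\infty$.*

**Theorem 2 (Fixed Networks).** *Assume (S), (C) and $m<\infty$. If a fixed network has girth $\ell<\infty$ and $M$ cycles of that length, then*
$$\Pr(\text{the network is not transitive})=(M\mathcal C_\ell+o(1))\,\kappa^{(m-1)(\ell-1)}.$$

The expected Hodge components depend on the network only through $E$ and $L$ [11]. The rate of convergence to transitivity depends on its girth.

**Theorem 3 (The First Cycle).** *Assume (S), (C) and $m<\infty$. In a round robin with $n^3\delta^2\to\lambda<\infty$, the number of cyclic triangles converges in distribution to a Poisson variable of mean $\mathcal C_3\lambda/6$. Moreover,*
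$$\sup_{n\ge1}\Big|\Pr(\text{the round robin is transitive})-e^{-\mathcal C_3n^3\delta^2/6}\Big|\longrightarrow0 .$$

### 2.4 Concentration and Tiers

How long do the tiers stay small? Let the open interval $I$ be the projection of $K$ onto the first axis. For $s\in I$, put $\mu_s=p(s,u)\,du$ and define
$$\tau(s)=\sup_\gamma\int q(s,u,u')\,d\gamma(u,u'),\tag{4}$$
where $\gamma$ ranges over nonnegative measures with both marginals equal to $\mu_s$. These measures are not normalized. Since $q$ is alternating, replacing $q$ by $-q$ does not change $\tau$.

**Lemma 4 (Transport).** *The function $\tau$ is bounded and continuous on $I$, and positive on $I\setminus\{0\}$. Fix $s\in I$.*

*(a) If $\mu_s$ is restricted to a set $W$, then the value of (4) does not increase, and it tends to $\tau(s)$ as $\mu_s(W^c)\to0$.*

*(b) For each $\eta>0$ there are measurable functions $\varphi,\psi=O(1+|u|^m)$ with*
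$$\varphi(u)+\psi(u')+q(s,u,u')\ge0,\qquad \int(\varphi+\psi)\,d\mu_s<\tau(s)+\eta .$$

Put $\theta=n\delta$. The next two lemmas show that, when $\theta\to\infty$, tier boundaries near rating $s$ are about $\delta e^{\theta\tau(s)}$ apart.

**Lemma 5 (Long Intervals Split).** *Let $\theta\to\infty$, $s_0\in I$ and $\beta>\tau(s_0)$. There are a neighborhood $J$ of $s_0$ and functions $\varphi,\psi=O(1+|u|^m)$, with $\varphi+\psi>0$, for which the bands*
$$D_\sigma=\{(s,u):\sigma-\delta\psi(u)\le s\le\sigma+\delta\varphi(u)\}$$
*have two properties.*

*(a) For small $\kappa$ and all $\sigma\in J$, every point of the support above $D_\sigma$ beats every point of the support below it.*

*(b) If $J_\kappa\subseteq J$ is a deterministic interval of length at least $\delta e^{\beta\theta}$, then w.h.p. some $D_\sigma$ with $\sigma\in J_\kappa$ contains no competitor.*

**Lemma 6 (Short Intervals Do Not Split).** *Let $\theta\to\infty$, $s_0\in I$ and $0<\beta<\tau(s_0)$. There are a compact interval $J$ with $s_0$ in its interior, and a nonempty finite union $W$ of cubes with $J\times\overline W\subset K$, such that the following holds. If $J_\kappa\subseteq J$ is a deterministic interval of length $O(\delta e^{\beta\theta})$, then w.h.p. all competitors in $J_\kappa\times W$ belong to one tier.*

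Measure subsets of $I$ by the first marginal of $p$. Let $\alpha_-(c)$ be the largest mass of an interval contained in $\{c\tau>1\}$, and let $\alpha_+(c)$ be the same for $\{c\tau\ge1\}$. The value is zero if the set is empty.

**Theorem 4 (The Collapse of Hierarchy).** *Assume (S), (C) and $m<\infty$. In a round robin, let $N$ be the size of the tier of competitor 1, and let $N_{\max}$ be the size of the largest tier.*

*(i) If $n\delta\to0$, then $N=1$ w.h.p.*

*Suppose instead that $n\delta\to\infty$ and $n\delta/\log n\to c\in[0,\infty)$.*

*(ii) With $s_1=g^\intercal X_1/\kappa$ and $1/0=\infty$,*
$$\frac{\log N}{n\delta}-\min\{\tau(s_1),1/c\}\longrightarrow0\quad\text{in probability}.$$

*(iii) For every $\eta>0$, w.h.p. $\alpha_-(c)-\eta\le N_{\max}/n\le\alpha_+(c)+\eta$.*

*In particular,*
$$c_*=\frac1{\sup_I\tau}\in(0,\infty)$$
*is a sharp threshold. If $c<c_*$, then $N_{\max}/n\to0$ in probability. If $c>c_*$, then w.h.p. one tier contains a fixed positive fraction of the population.*

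### 2.5 Vanishing Gradient

The assumption $g\ne0$ cannot be dropped.

**Lemma 7 (Persistent Cycles).** *Suppose that $f$ is $C^2$ near $(0,0)$, with $g=0$ and $B\ne0$, and that (C) holds with $0\in K$. Then the probability that three competitors form a cycle stays bounded away from zero as $\kappa\to0$.*

## 3 Demonstration

Let $X\sim\mathcal N(0,\kappa^2\Sigma_0)$ with $\Sigma_0$ positive definite. Put $v=\Sigma_0^{1/2}g$, let $P$ project orthogonally onto $v^\perp$, and set
$$\tilde A=|v|^{-1}P\,\Sigma_0^{1/2}B\,\Sigma_0^{1/2}P .$$
Write $\|\tilde A\|_*$ for the sum of its singular values.

**Corollary 1 (Gaussian Traits).** *Assume (S) and $\tilde A\ne0$. Uniformly in $n$,*
$$\Pr(\text{the round robin is transitive})=\exp\Big(-\frac{\|\tilde A\|_{\rm Fro}^2}{8\sqrt3\,\pi}\,n^3\kappa^2\Big)+o(1).$$
*If $n\to\infty$ and $n\kappa/\log n\to c\in(0,\infty)$, then, in probability,*
$$\frac{N_{\max}}n\longrightarrow\begin{cases}0,&c\le c_*,\\ \operatorname{erf}\sqrt{\log(c/c_*)},&c>c_*,\end{cases}\qquad c_*=\frac{\sqrt{2\pi}}{\|\tilde A\|_*}.$$

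**Proof.** Whiten and rotate the traits, and divide $f$ by $|v|$. Then $p$ is standard normal, $m=2$, and $q=u^\intercal\tilde Au'$, with $\tilde A$ viewed on $v^\perp$. The three terms of $\Gamma_3$ are uncorrelated, so
$$\mathcal C_3=\tfrac32\|\tilde A\|_{\rm Fro}^2\int(2\pi)^{-3/2}e^{-3s^2/2}\,ds=\frac{\sqrt3}{4\pi}\|\tilde A\|_{\rm Fro}^2 .$$
Take a singular value decomposition $\tilde A=\sum_i\sigma_ia_ib_i^\intercal$. For any coupling of standard normal vectors, Cauchy–Schwarz gives $\mathbb E\,U^\intercal\tilde AU'\le\sum_i\sigma_i$. Equality holds when $U'$ is the image of $U$ under the orthogonal map $a_i\mapsto b_i$. Hence $\tau(s)=\|\tilde A\|_*e^{-s^2/2}/\sqrt{2\pi}$. Apply Theorems 3 and 4. $\blacksquare$

These conclusions cannot be read off the expected Hodge components. Take $T=3$ and identity $\Sigma_0$, and compare
$$f_1=x_1-y_1+x_2y_3-x_3y_2,\qquad f_2=(x_1-y_1)(1+x_2+y_2).$$
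Both have $\mathbb E\|F_t\|^2\sim2E\kappa^2$ and $\mathbb E\|F_c\|^2=2L\kappa^4$. The first develops cycles at $n\asymp\kappa^{-2/3}$ and has $c_*=\sqrt{\pi/2}$. The second is ranked by $x_1$ throughout $|x_2|<1/2$.

With two traits, hierarchy lasts longer than in the generic case. For example, $f=x_1-y_1+x_2y_2(x_2-y_2)$ has $m=3$, so its first cycle appears at $n\asymp\kappa^{-4/3}$.

## 4 Discussion

Under our assumptions, hierarchy fails at three scales. The first cycle appears at $n\asymp\delta^{-2/3}$. A typical competitor joins a cycle at $n\asymp\delta^{-1}$. A tier of linear size forms at $n\sim c_*\delta^{-1}\log(1/\delta)$. All three depend on competition between equally rated agents. The Hodge cyclicity also counts effects, like those in $f_2$, that change margins of victory without changing winners.

Theorems 2–4 assume more regularity than [3, 4] in exchange for exact asymptotics. They do not cover smooth games in which $k$ is nonzero but vanishes to infinite order. We have not determined the law of the tiers when $n\delta$ has a finite positive limit, or when $g=0$. Selection also makes competitors dependent, and it would be useful to know which thresholds survive that dependence.

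## 5 Appendices

### 5.1 Local Calculations

**Proof of Theorem 1.** We have
$$|f(X_i,X_j)-Q(Y_i,Y_j)|\le C\big(\min(|X_i|^3,1)+\min(|X_j|^3,1)\big).$$
Near the origin this is the hypothesis. Elsewhere the left side is bounded and the bracket is bounded below. Orthogonal projections are contractions, so Minkowski's inequality gives the first claim.

Put $\bar Y=Y-\mathbb EY$. Since $B$ is skew symmetric, $Q(Y_i,Y_j)$ differs from $\bar Y_i^\intercal B\bar Y_j$ by a rating difference. The variables $\bar Y_i^\intercal B\bar Y_j$ are centered, are uncorrelated on distinct edges, and have variance $\|\Sigma^{1/2}B\Sigma^{1/2}\|_{\rm Fro}^2$. Projecting onto the $L$-dimensional cycle space gives the second formula in (1).

Finally, $\mathbb E|Y|^4\le(\mathbb E|Y|^2)^{1/2}\zeta=o(\kappa^3)$, so $\mathbb E\,Q(Y_1,Y_2)^2=2g^\intercal\Sigma g+o(\kappa^2)$. The cyclic part is $O(\kappa^4)$, and the first formula follows. $\blacksquare$

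To see that the exponent $1/2$ is optimal, take $f=x-y+|x|^3\operatorname{sign}y-|y|^3\operatorname{sign}x$ on $[-1,1]^2$, for which $Q=x-y$. Let $X$ be symmetric, with $|X|=\kappa^{1/2}$ with probability $\kappa$ and $|X|=\kappa$ otherwise. Then $\mathbb EX^2\sim2\kappa^2$. Centering $|X|^3$ as above gives $\mathbb E\|F_c\|^2=2L\operatorname{Var}(|X|^3)\sim2L\kappa^4$, so (1) fails when $L>0$.

**Proof of Lemma 1.** We have $f(x,y)=x_1-y_1+O(|x|^2+|y|^2)$. By the implicit function theorem, the equation $f(x,(r,0))=0$ has a unique local solution $r(x)=x_1+O(|x|^2)$. Alternation gives $r(t,0)=t$. Thus $\Phi(x)=(r(x),w)$ is a local diffeomorphism which fixes the first axis, and $D\Phi(0)$ is the identity. Put
$$G(d,t,w,w')=f\big(\Phi^{-1}(t+d/2,w),\,\Phi^{-1}(t-d/2,w')\big).$$
At the origin, $G=0$ and $\partial_dG=1$. Hence, locally, $G=a\cdot(d+k(t,w,w'))$ for smooth functions $a>0$ and $k$, with $a(0)=1$. This proves (2).

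The identity $G(-d,t,w',w)=-G(d,t,w,w')$ shows that $k$ is alternating. The definition of $r$ gives $G(0,t,w,0)=0$, so $k(t,w,0)=0$. Every Taylor monomial of $k$ therefore contains a factor from each of $w$ and $w'$. At the origin, $\partial_w\partial_{w'}k=\partial_w\partial_{w'}G=A$. The analytic implicit function theorem gives the last claim. $\blacksquare$

**Proof of Lemma 2.** By (C), there is a strictly decreasing sequence $\kappa_j\le j^{-j}$ such that $\Pr(|X/\kappa|>\kappa^{-1/j})\le\kappa^j$ for $\kappa\le\kappa_j$. Set $R=\kappa^{-1/j}$ on $(\kappa_{j+1},\kappa_j]$.

On $|\xi|\le R$, the injective map $\xi\mapsto\Phi(\kappa\xi)/\kappa$ differs from the identity by $O(\kappa R^2)$ and has Jacobian $1+O(\kappa R)$. It therefore preserves (C). Equation (3) is (2) divided by $\kappa$. Given $s+s'$, $u$ and $u'$, only one value of $s-s'$ produces a tie, so ties have probability zero.

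Part (a) follows from $|k(t,w,w')|\le C|(t,w,w')|^m$. On a ball of radius $O(R)$ we have $|k_\kappa-q|\le C\kappa R^{m+1}$ and $|\partial_sq|\le CR^{m-1}$. Since $\delta\le\kappa$, part (b) holds with $\varepsilon_\kappa=C\kappa^{1/2}R^{m+1}$. $\blacksquare$

**Proof of Lemma 7.** Here $\kappa^{-2}f(\kappa\xi,\kappa\xi')\to Q(\xi,\xi')$ locally uniformly, and $\rho$ is a quadratic form. There are $\xi,\xi'$ with $\rho(\xi)=\rho(\xi')$ and $\xi^\intercal B\xi'>0$. This is clear if $\rho=0$. Otherwise, choose $\xi$ with $\rho(\xi)\ne0$ and $B\xi\ne0$, choose $\xi'$ near $\xi$ with $\xi^\intercal B\xi'>0$, and rescale $\xi'$.

Then $\xi,\xi',-\xi,-\xi'$ is a directed cycle for $Q$. Scale it into $K$, and perturb it so that one diagonal is not tied. That diagonal closes a cyclic triangle. All nearby triples are cyclic for small $\kappa$, and by (C) their probability is bounded below. $\blacksquare$

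### 5.2 Cycles

By Lemma 2(a), the ratings on a directed $\ell$-cycle lie within $\ell h$ of each other. Since $S$ has a uniformly bounded density, for fixed $j$,
$$\Pr(j\text{ given ratings lie within }Ch\text{ of each other})=O(h^{j-1}).\tag{5}$$

**Proof of Lemma 3.** Write $S_1=s$ and $S_i=s+\delta v_i$, with $v_1=0$. The probability in question, divided by $\delta^{\ell-1}$, is
$$\int\mathbf 1_{\rm directed}\prod_{i=1}^\ell p_\kappa(s+\delta v_i,u_i)\,dv_2\cdots dv_\ell\,du\,ds .$$
Put $y_i=v_i-v_{i+1}+q(s,u_i,u_{i+1})$, so that $\sum_iy_i=\Gamma_\ell$. By Lemma 2(b), and because $\partial K$ is null, the integrand converges almost everywhere to $\prod_ip(s,u_i)$ times the indicator that all $y_i$ have the same sign.

On a directed cycle, $|v_i|\le\ell h/\delta\le\kappa^{-1/2}$ for small $\kappa$. Lemma 2(b) then shows that all $y_i>-1$ or all $y_i<1$. Thus $|y_i|\le|\Gamma_\ell|+\ell$, and so $|v_i|\le C(1+|s|+\sum_j|u_j|)^m$. Together with the decay in (C), this justifies dominated convergence.

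The map $(v_2,\dots,v_\ell)\mapsto(y_1,\dots,y_{\ell-1})$ preserves volume. The vectors $y$ with a common sign and sum $\Gamma_\ell$ form a simplex of volume $|\Gamma_\ell|^{\ell-1}/(\ell-1)!$ in these coordinates. The limit is therefore $\mathcal C_\ell<\infty$.

Setting $u_3=\dots=u_\ell=0$ reduces $\Gamma_\ell$ to $q(s,u_1,u_2)$. So $\Gamma_\ell$ is a nonzero polynomial, and $\mathcal C_\ell>0$. $\blacksquare$

**Proof of Theorem 2.** By (5), the longer cycles contribute $O(h^\ell)=o(\delta^{\ell-1})$. Shortest cycles have no chords, so distinct ones have distinct vertex sets. If two of them meet and both are directed, then at least $\ell+1$ ratings lie within $O(h)$, which has probability $O(h^\ell)$. Two disjoint ones are both directed with probability $O(\delta^{2\ell-2})$. Lemma 3 and the Bonferroni inequalities finish the proof. $\blacksquare$

**Proof of Theorem 3.** We use the Chen–Stein bound [2, Theorem 1]. Suppose that each indicator $Z_a$ is independent of the family of indicators outside a neighborhood $\mathcal N_a\ni a$. Then the total variation distance from $\sum_aZ_a$ to the Poisson law of the same mean is at most $2(b_1+b_2)$, where
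$$b_1=\sum_a\sum_{b\in\mathcal N_a}\mathbb EZ_a\,\mathbb EZ_b,\qquad b_2=\sum_a\sum_{b\in\mathcal N_a\setminus\{a\}}\mathbb E[Z_aZ_b].$$
Let $Z_a$ indicate that the triple $a$ is cyclic, and let $\mathcal N_a$ consist of the triples meeting $a$. If $n=O(\delta^{-2/3})$, then (5) gives
$$b_1+b_2=O(n^5h^4+n^4h^3)\le\delta^{1/3}\kappa^{-o(1)}\to0 .$$
By Lemma 3 the mean tends to $\mathcal C_3\lambda/6$. This proves the Poisson limit.

For the uniform statement, it suffices to consider sequences with $n^3\delta^2\to\lambda\in[0,\infty]$. The case $\lambda<\infty$ is done. In the original model the probability of transitivity is nonincreasing in $n$. So, if $\lambda=\infty$, its limit superior is at most $e^{-\mathcal C_3\lambda'/6}$ for every finite $\lambda'$, and is zero. $\blacksquare$

### 5.3 Tiers

For $s\in I$, the set $\{u:(s,u)\in\partial K\}$ is the boundary of the convex slice $K_s=\{u:(s,u)\in K\}$, and is null. Hence, whenever $s_\kappa\to s$, both $p_\kappa(s_\kappa,u)$ and $p(s_\kappa,u)$ tend to $p(s,u)$ for almost every $u$. Assumption (C) supplies domination against any polynomial.

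**Proof of Lemma 4.** Boundedness follows from (C). For fixed $s$, let $V(\nu)$ be the value of (4) with marginals $\nu$. We claim that, for $\nu\le\mu=\mu_s$,
$$0\le V(\mu)-V(\nu)\le C\|\mu-\nu\|^{1/2},\tag{6}$$
where $\|\cdot\|$ is total mass and $C$ is locally uniform in $s$.

For the left inequality, extend a coupling of $\nu$ by placing $\mu-\nu$ on the diagonal, where $q=0$. For the right, let $\gamma$ have marginals $\mu$, and put $\chi=d\nu/d\mu$ and $\gamma'=\chi(u)\chi(u')\gamma$. The marginals of $\gamma'$ are at most $\nu$. Add any coupling $\gamma''$ of the two deficits to obtain marginals $\nu$. Both $\gamma-\gamma'$ and $\gamma''$ have mass at most $2\|\mu-\nu\|$ and marginals at most $\mu$. Since $q^2\le C(1+|u|^{2m}+|u'|^{2m})$, Cauchy–Schwarz gives (6).

Part (a) follows from (6). For continuity, note that $\mu_{s'}\to\mu_s$ in total variation as $s'\to s$. Compare both measures with their minimum using (6), and use the local bound
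$$|q(s',u,u')-q(s,u,u')|\le C|s'-s|(1+|u|^m+|u'|^m).\tag{7}$$

If $s\ne0$, homogeneity shows that $q(s,\cdot,\cdot)$ is a nonzero polynomial, and hence so is $\Gamma_3$ at this $s$. It changes sign when two arguments are swapped, so it is positive on a product of three small closed balls in $K_s$. Move a small equal mass cyclically among these balls, and leave the rest on the diagonal. This shows that $\tau(s)>0$.

For (b), choose $C_0$ with $|q(s,u,u')|\le C_0\max(1,|u|,|u'|)^m$. Let $W$ be the closed ball of radius $t\ge1$, and put $M=C_0t^m$. For a continuous cost on a compact space, Kantorovich duality [12, Theorem 1.3] states that
$$\sup_\gamma\int(-q)\,d\gamma=\inf\Big\{\int_W(\varphi+\psi)\,d\mu_s:\ \varphi,\psi\in C(W),\ \varphi(u)+\psi(u')\ge-q(s,u,u')\Big\},$$
where $\gamma$ has both marginals $\mu_s|_W$. By (a), some admissible pair has integral less than $\tau(s)+\eta/2$.

Shift the pair by opposite constants so that $\min\psi=0$. Then $\varphi\ge-M$. Replacing the pair by $\min(\varphi,M)$ and $\min(\psi,2M)$ preserves the constraint and does not increase the integral. Outside $W$, set $\varphi=\psi=2C_0|u|^m$. The constraint now holds everywhere, and the added integral is less than $\eta/2$ for large $t$. $\blacksquare$

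**Proof of Lemma 5.** Write $\tau_0=\tau(s_0)$ and $\beta=\tau_0+4\eta$. Take $\varphi,\psi$ from Lemma 4(b). Add $\eta'(1+|u|^m)$ to each, with $\eta'>0$ small enough to keep their integral below $\tau_0+\eta$. By (7), on a small compact interval $J\subset I$ about $s_0$,
$$\varphi(u)+\psi(u')+q(\sigma,u,u')\ge\eta'\qquad(\sigma\in J).$$
Taking $u=u'$ shows that $\varphi+\psi>0$.

Let $(s,u)$ be above $D_\sigma$ and $(s',u')$ below it. If $s-s'>h$, the first point wins. Otherwise, since $\delta\varphi$ and $\delta\psi$ are $O(h)$ on the support, both ratings are within $O(h)$ of $\sigma$. By Lemma 2(b), the left side of (3) is then at least $\delta(\eta'-\varepsilon_\kappa)>0$. This proves (a).

Whenever $\sigma_\kappa\to\sigma\in J$, dominated convergence gives
$$\delta^{-1}\Pr\big((S,U)\in D_{\sigma_\kappa}\big)\to\int(\varphi+\psi)\,d\mu_\sigma .$$
The limit is continuous in $\sigma$. After shrinking $J$, every band therefore has probability at most $\delta(\tau_0+\eta)$ for small $\kappa$.

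Choose $M=\lceil e^{(\tau_0+2\eta)\theta}\rceil$ levels in $J_\kappa$, at least $\frac12\delta e^{2\eta\theta}$ apart. Call the part of a band with $|u|\le e^{\eta\theta/m}$ its center. Each center lies within $C\delta e^{\eta\theta}$ of its level, so the centers are disjoint for small $\kappa$.

The number $Z$ of empty centers satisfies
$$\mathbb EZ\ge M\big(1-\delta(\tau_0+\eta)\big)^n\to\infty .$$
Emptiness of two disjoint sets is negatively correlated, because $(1-a-b)^n\le(1-a)^n(1-b)^n$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and $Z>0$ w.h.p.

By (C), the expected number of competitors in the remaining parts of all $M$ bands is $O(M\theta e^{-j\theta})$ for every $j$. So w.h.p. those parts are all empty, which proves (b). $\blacksquare$

**Proof of Lemma 6.** We show that any split forces a large empty region, and that there are few candidates for this region.

*Discretization.* Fix $\beta<\beta_2<\beta_1<\tau(s_0)$. By Lemma 4(a), there are a finite union $W$ of cubes with $\overline W\subset K_{s_0}$, and a measure $\gamma$ with both marginals $\mu_{s_0}|_W$, such that $\int-q(s_0,u,u')\,d\gamma>\beta_1$.

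Subdivide $W$ into disjoint cubes $W_a$. Put $\nu_a=\mu_{s_0}(W_a)>0$ and $\gamma_{ab}=\gamma(W_a\times W_b)$. If the cubes are small enough, there are constants $c_{ab}$ with
$$c_{ab}<-q(s_0,\cdot,\cdot)\ \text{ on }\overline W_a\times\overline W_b,\qquad \sum_{a,b}\gamma_{ab}c_{ab}>\beta_1 .$$
Choose $\eta\in(0,1/4)$ with $(1-\eta)(\beta_1-2\eta\sum_a\nu_a)\ge\beta_2$. Then choose a compact interval $J^+$ centered at $s_0$, with $J^+\times\overline W\subset K$, so that for small $\kappa$ and $s\in J^+$,
$$c_{ab}\le-k_\kappa(s,\cdot,\cdot)\ \text{ on }W_a\times W_b,\qquad \int_{W_a}p_\kappa(s,u)\,du\ge(1-\eta)\nu_a .\tag{8}$$
Let $C_1$ bound all $|c_{ab}|$, and also $|k_\kappa|$ on $J^+\times W\times W$. Let $J$ be the middle half of $J^+$.

*No long gaps.* For a large constant $C_2\ge1$, let $J_\kappa^+$ be $J_\kappa$ extended by $(C_1+C_2+1)\delta$ at each end. It lies in $J^+$ for small $\kappa$. Call $J_\kappa^+\times W_a$ column $a$. The grid $\eta\delta\mathbb Z$ has $O(e^{\beta\theta})$ points in $J_\kappa^+$.

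If a column has an empty stretch of length $C_2\delta$, then it has one of length $C_2\delta/2$ starting at a grid point. By (8), this has probability at most
$$Ce^{\beta\theta}\exp\big(-\tfrac12C_2(1-\eta)\theta\min_a\nu_a\big).$$
Fix $C_2$ so that this tends to zero, and suppose that no such stretch exists.

*A split forces an empty region.* Suppose that two competitors in $J_\kappa\times W$ lie in different tiers. They also lie in different strong components of the tournament on the competitors in $J_\kappa^+\times W$. That tournament therefore splits into an upper and a lower class, each containing one of the two, with every upper member beating every lower member.

A competitor in a column who is rated more than $C_1\delta$ above an upper member beats that member, so is upper. Each column has a competitor in its top stretch of length $C_2\delta$, and hence has an upper member. In the same way, each column has a lower member.

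In column $a$, let $x_a$ be the smallest upper rating and $y_a$ the largest lower rating. By (3) and (8),
$$x_a-y_b>\delta c_{ab}\qquad\text{for all }a,b.\tag{9}$$
No competitor in column $a$ has $y_a<S<x_a$, so $x_a-y_a\le C_2\delta$. Combined with $x_a-y_b\ge-C_1\delta$, this places all the $x_a$ and $y_b$ within $O(\delta)$ of each other. The row and column sums of $(\gamma_{ab})$ are both $(\nu_a)$, so (9) gives
$$\sum_a\nu_a(x_a-y_a)=\sum_{a,b}\gamma_{ab}(x_a-y_b)>\delta\beta_1 .$$
Round each $x_a$ down and each $y_a$ up to the grid, obtaining $x_a'$ and $y_a'$. The set
$$\bigcup_{a:\,y_a'<x_a'}(y_a',x_a')\times W_a$$
contains no competitor. By (8) and the choice of $\eta$, it has probability at least $\delta\beta_2$.

*Counting.* The endpoints are a fixed number of grid points within $O(\delta)$ of each other. So there are $O(e^{\beta\theta})$ possible sets of this form. Each one of probability at least $\delta\beta_2$ is empty with probability at most $e^{-\beta_2\theta}$. Since $\beta_2>\beta$, the union bound finishes the proof. $\blacksquare$

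Bounding the chance of an empty region is the usual route to logarithmic connectivity thresholds in random geometric graphs [9]. Here the shape of the region is free, and transport duality makes the bounds of Lemmas 5 and 6 match.

**Proof of Theorem 4.** In each regime $n=O(\delta^{-2})$, so we may use the conditioned model.

*(i)* Give competitor $i$ the interval with center $S_i$ and radius $\delta\Lambda(S_i,U_i)$. If two intervals are disjoint, the higher competitor wins. So $N=1$ if the first interval meets no other. Two given intervals meet with probability at most
$$2\Pr\big(|S_1-S_2|\le2\delta\Lambda(S_1,U_1)\big)=O(\delta).$$
Hence $\Pr(N>1)=O(n\delta)$.

For the remaining parts, fix $\beta>0$ and put
$$\Delta=\delta e^{\beta\theta}=\theta\,n^{\beta c-1+o(1)}.$$
Then $\Delta/\delta\to\infty$. Also $\Delta\to0$ if $\beta c<1$, and $\Delta\to\infty$ if $\beta c>1$.

*(ii)* We have $S_1=s_1+o(1)$, $\tau$ is continuous, and compact subsets of $K$ carry nearly all the mass. It therefore suffices to condition on $(S_1,U_1)=(s_\kappa,u_\kappa)\to(s_0,u_0)\in K$. We apply Lemmas 5 and 6 to the other $n-1$ competitors.

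For the upper bound, $N\le n$ suffices if $c\tau(s_0)\ge1$. Otherwise take $\tau(s_0)<\beta<1/c$. By Lemma 5, w.h.p. there are empty bands with levels in $[s_\kappa-2\Delta,s_\kappa-\Delta]$ and in $[s_\kappa+\Delta,s_\kappa+2\Delta]$. Competitor 1 lies between them, and hence so does its tier. The tier is thus contained in
$$\{(s,u):|s-s_\kappa|\le2\Delta+C\delta(1+|u|^m)\},$$
a set of probability $O(\Delta)$. By Markov's inequality, w.h.p. $N\le\theta n\Delta=\theta^2e^{\beta\theta}$. Let $\beta\downarrow\tau(s_0)$.

The lower bound is trivial if $\tau(s_0)=0$. Otherwise take $0<\beta<\min\{\tau(s_0),1/c\}$ and $J_\kappa=[s_\kappa-\Delta,s_\kappa+\Delta]$. By Lemma 6, w.h.p. the competitors in $J_\kappa\times W$ share a tier. The numbers in the top and bottom quarters of this set are binomial, with means of order $\theta e^{\beta\theta}$. So w.h.p. both exceed $e^{\beta\theta}$. Since $\Delta/\delta\to\infty$, Lemma 2(a) shows that competitor 1 loses to the top quarter and beats the bottom quarter. It therefore belongs to their tier, and $N\ge e^{\beta\theta}$. Let $\beta\uparrow\min\{\tau(s_0),1/c\}$.

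*(iii)* Suppose that $c\tau(s_0)>1$, and take $1/c<\beta<\tau(s_0)$. Since $\Delta\to\infty$, Lemma 6 applies with $J_\kappa=J$. W.h.p. the top and bottom eighths of $J\times W$ are occupied. Since $h\to0$, every competitor rated in the middle half of $J$ loses to the top eighth and beats the bottom eighth, whatever its other traits. So all these competitors share a tier.

Any compact interval in $\{c\tau>1\}$ is covered by a finite chain of such open middle halves, and w.h.p. their overlaps are occupied. All competitors rated in that interval then share a tier. The law of large numbers gives the lower bound.

Suppose instead that $c\tau(s_0)<1$, and take $\tau(s_0)<\beta<1/c$. By Lemma 5, w.h.p. there is an empty band whose part in the support lies within $o(1)$ of the level $s_0$. No tier crosses this band.

Partition $I$ into finitely many intervals of mass at most $\eta/3$. In each one that meets $\{c\tau<1\}$, choose such a point $s_0$. The chosen points divide $I$ into pieces. Each piece is covered by at most two intervals of the partition together with one interval contained in $\{c\tau\ge1\}$, so it has mass at most $\alpha_+(c)+2\eta/3$. The law of large numbers gives the upper bound.

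Finally, Lemma 4 gives $0<c_*<\infty$. We have $\alpha_+(c)=0$ for $c<c_*$, and continuity of $\tau$ gives $\alpha_-(c)>0$ for $c>c_*$. $\blacksquare$
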